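# Local Calibration for Every Individual: Sample Complexity and Recalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

The local calibration error (LCE) of Luo et al. asks whether a confidence score is reliable among similar inputs that received a similar score. Its maximum over inputs, the MLCE, asks this for every individual. We determine how much data is needed to make the MLCE small. Let $\alpha$ be a lower bound on the kernel mass around the individuals to be protected, and fix a small error tolerance. For the Laplacian and Gaussian kernels, recalibration that raises the Brier score by at most $\kappa$ has sample complexity $\widetilde\Theta(\kappa^{-1}\alpha^{-2})$. Without the accuracy requirement, and with sufficiently fine confidence bins, the sample complexity is $\widetilde\Theta(\alpha^{-3/2})$. The upper bounds hold for every distribution and do not depend on the feature dimension. Both rates exceed the $1/\alpha$ samples that suffice to estimate an average over one neighborhood. We also give a polynomial-time recalibration method with a guarantee on the MLCE. The key step is a pair of kernel inequalities that limit how far the effect of moving individuals between bins can spread.

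## 1 Introduction

A patient who is told that a diagnosis is 90% certain would like this number to be right for patients like her. The probability that one particular prediction is correct cannot be verified from data (Zhao et al., 2020), so Luo et al. (2022) proposed a substitute. Their LCE compares confidence with accuracy over the inputs that are close to a given input and share its confidence bin. They showed that the LCE of a given model can be estimated, and their method LoRe lowers the MLCE in experiments. Their work does not say whether any method is guaranteed to make the MLCE small, or how much data this would take.

The difficulty is that the LCE is a ratio whose denominator depends on the model. An individual may have many neighbors and yet share a bin with almost none of them. Moving such individuals to other bins disturbs the calibration of those already there, who may then have to move as well. Standard calibration guarantees avoid this problem by discounting small cells. The MLCE allows no such exceptions.

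In this work, we show that the problem can always be solved, and we find its exact exponents in the neighborhood mass $\alpha$. For a fixed tolerance $\epsilon\le 1/100$ and $m$ bins, the results are as follows.

| Goal | Bins | Samples |
|---|---|---|
| MLCE $\le\epsilon$, Brier score raised by at most $\kappa$ | any fixed $m\ge2$ | $\widetilde\Theta(\kappa^{-1}\alpha^{-2})$ |
| MLCE $\le\epsilon$ | $m\ge10/\epsilon$, or exact scores | $\widetilde\Theta(\alpha^{-3/2})$ |

The paper makes three contributions. (1) We give recalibration methods that bound the LCE of every individual with neighborhood mass at least $\alpha$, for any distribution and any dimension. (2) We prove matching lower bounds, which hold even when the distribution of the inputs is known. (3) We show that the first goal can be met in polynomial time, using polynomially many samples.

## 2 Background and Related Work

### 2.1 Local Calibration Metrics

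Let $X\in\mathcal X$ be an input, and let $Y\in\{0,1\}$ indicate whether a classifier is correct on $X$. Let $P$ be their joint law. We write $\int_S f=\mathbb E[f(X)\mathbf 1_S(X)]$. A confidence function $p:\mathcal X\to[0,1]$ has Brier score $\mathrm{Br}(p)=\mathbb E(p(X)-Y)^2$. For a kernel $k$ and a set $S\subseteq\mathcal X$, define the local mass and local residual
$$\mu_S(x)=\int_S k(x,\cdot),\qquad R_S(x)=\mathbb E\big[(Y-p(X))\,k(x,X)\,\mathbf 1_S(X)\big],$$
and put $\mu=\mu_{\mathcal X}$.

Divide $[0,1]$ into $m$ bins of equal width. The case $m=\infty$ means that every score is its own bin, as in Luo et al.'s definition of perfect local calibration. The population LCE is
$$\mathrm{LCE}(x;p)=\frac{|R_S(x)|}{\mu_S(x)},\qquad S=\{x':p(x')\text{ is in the bin of }p(x)\}.$$
We set it to $1$ if the denominator is zero, so that an empty bin counts as a failure. We study
$$\mathrm{MLCE}^\alpha(p)=\sup\{\mathrm{LCE}(x;p):\mu(x)\ge\alpha\}.$$

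Luo et al. assume that every denominator of the given model is at least $\alpha$, and they estimate its LCE from $\widetilde O(d/\alpha^4\epsilon^2)$ samples in dimension $d$. Their assumption implies $\mu\ge\alpha$ everywhere. Under it, $\mathrm{MLCE}^\alpha$ is the maximum over all inputs.

### 2.2 Existing Local Recalibration Methods

LoRe replaces a score by the kernel-weighted accuracy in its original bin. It can increase the MLCE even with unlimited data. Take two equally likely inputs with kernel similarity $1/2$, outcomes $0$ and $1$, and initial score $1/2$. LoRe returns $1/3$ and $2/3$. For every $m\ge2$ these lie in different bins, and the MLCE rises from $1/6$ to $1/3$.

Barbera et al. (2026) extend local calibration to the multiclass setting, and bound the average LCE of a model that is assumed to be locally calibrated. Wang et al. (2026) prove asymptotic consistency of a local correction under regularity assumptions. We know of no earlier distribution-free guarantee for the MLCE of a recalibrated model, and no earlier lower bound.

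### 2.3 Multicalibration

Multicalibration (Hébert-Johnson et al., 2018) requires calibration on many overlapping groups. Its optimal sample complexity is known (Collina et al., 2026; Noarov and Roth, 2026). There are also algorithms for kernel classes (Dwork et al., 2025), and bounds that adapt to the frequency of each group (Noarov et al., 2025). Applied to the groups $k(x,\cdot)$, these results control the numerator $R_S(x)$. They give no lower bound on the denominator, so they do not control the MLCE.

### 2.4 Earlier Techniques

Our audit loop uses the potential argument of Hébert-Johnson et al. (2018). Peeling is the usual procedure for finding the core of a graph (Matula and Beck, 1983). Noarov and Roth (2026) discuss the separation of heavy and light atoms before random rounding. We remove the dimension using the terminal embeddings of Narayanan and Nelson (2019).

We reuse one sample for many adaptive queries by the stability method of Dwork et al. (2015) and Bassily et al. (2016). The tool we need, Lemma 5, is an adaptive relative of the mechanism of Ghazi et al. (2025). It combines private multiplicative weights (Hardt and Rothblum, 2010) with the individual charging of Kaplan et al. (2021) and Cohen and Lyu (2023), and we prove it in full.

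## 3 The Sample Complexity of Local Calibration

### 3.1 Choice of Kernel and Main Results

**Assumption A.** The kernel is $k(x,x')=\exp(-\|\psi(x)-\psi(x')\|^2)$ for a known measurable map $\psi$ into a separable Hilbert space $\mathcal H$.

This covers the Gaussian kernel on any features. It also covers the Laplacian kernel $\exp(-\|\phi(x)-\phi(x')\|_1/d\gamma)$ used by Luo et al.: take $\mathcal H=L^2(\mathbb R)^d$ and $\psi(x)_i(t)=(d\gamma)^{-1/2}(\mathbf 1[t\le\phi_i(x)]-\mathbf 1[t\le0])$.

Let $\alpha,\epsilon,\kappa,\delta\in(0,1)$. A learner receives i.i.d. samples from $P$, may be randomized, and returns a deterministic confidence function. The notation $\widetilde O$ hides factors polynomial in $1/\epsilon$ and $\log(1/\alpha\kappa\delta)$, and in Theorem 1 also in $m$. It hides no dependence on $P$, the bandwidth or the dimension.

**Theorem 1.** *Let $m$ be finite. For every $P$ and every initial confidence function $p_0$, one can learn $p$ such that, with probability at least $1-\delta$,*
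$$\mathrm{MLCE}^\alpha(p)\le\epsilon\quad\text{and}\quad \mathrm{Br}(p)\le\mathrm{Br}(p_0)+\kappa.$$
*This can be done (a) with $\widetilde O(\kappa^{-1}\alpha^{-2})$ samples, or (b) with sample size, training time and prediction time polynomial in $m$, $1/\alpha$, $1/\epsilon$, $1/\kappa$ and $\log(1/\delta)$, counting an evaluation of $k$ or $p_0$ as one step.*

**Theorem 2.** *Let $10/\epsilon\le m\le\infty$. For every $P$, one can learn $p$ with $\mathrm{MLCE}^\alpha(p)\le\epsilon$, with probability at least $1-\delta$, from $\widetilde O(\alpha^{-3/2})$ samples.*

**Theorem 3.** *Let $2\le m\le\infty$, $\epsilon\le1/100$ and $\kappa\le1/80$, and let $\alpha$ be sufficiently small. Let $k$ be the Laplacian or Gaussian kernel on $\mathbb R^d$, with $d\ge C\log^4(1/\alpha)$ for an absolute constant $C$. To succeed with probability $2/3$, a learner needs*

*(a) $\Omega(\alpha^{-3/2})$ samples to achieve $\mathrm{MLCE}^\alpha(p)\le\epsilon$;*

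*(b) $\Omega(\kappa^{-1}\alpha^{-2})$ samples to achieve this together with $\mathrm{Br}(p)\le\mathrm{Br}(p_0)+\kappa$.*

*Both bounds hold for a known, finitely supported input distribution with $\mu\ge\alpha$ on its support, even if only points of the support are audited.*

### 3.2 Sparse Sets

The individuals who must change bins will form a set whose members are weakly connected to one another. Identify $x$ with $\psi(x)$, extend $k$ to all of $\mathcal H$, and write $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$. For a function or constant $h\ge0$, call $A$ ***$h$-sparse*** if
$$\Big\|\int_A f\,\Phi\Big\|^2\le\int_A hf^2\qquad\text{for all bounded } f\ge0 .$$
Subsets of $h$-sparse sets are $h$-sparse. By Cauchy–Schwarz, every set $A$ is $P(A)$-sparse, and a disjoint union of $M$ sets that are $s$-sparse is $Ms$-sparse.

The following lemmas are proved in Appendix A. The first says that repeatedly deleting points with few neighbors produces a sparse set.

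**Lemma 1.** *Let $V$ be a finite ordered set, and let $h\ge\tau$ with $\tau\in(0,1)$. Suppose $\mu_{\{x'\in V:x'\succeq x\}}(x)\le h(x)$ for every $x\in V$. Then $V$ is $(3+\sqrt{\ln(1/\tau)})^2h$-sparse.*

The second bounds the disturbance caused when a sparse set $A$ joins a set $Z$ that lies near all of its points.

**Lemma 2.** *Let $A$ be $s$-sparse for a constant $s$, and suppose $\mu_Z\ge b>0$ on $A$. Then $P(A)\le s/b^2$, and*
$$\mu_A(q)\le\frac sb\sqrt{\mu_Z(q)}\qquad\text{for every }q.$$

The third bounds the next generation: the set $V$ of points at which $A$ is not negligible compared with $Z$.

**Lemma 3.** *In the setting of Lemma 2, let $V$ be a finite $K\mu_A$-sparse set on which $\mu_A>0$ and $\mu_Z\le K\mu_A$. Then*
$$\mu_V(q)\le(Ks/b)^2\qquad\text{for every }q.$$

These inequalities explain the two exponents. With $n$ samples we can resolve masses down to $s\approx1/n$, and we will have $b\approx\alpha$. If $s\ll\alpha^2$, Lemma 2 shows that the arrivals are negligible wherever $\mu_Z\ge s$, so nobody is displaced. For larger $s$, some points are displaced. Lemma 3 shows that their departure removes much less than $\alpha$ from every neighborhood as long as $s\ll\alpha^{3/2}$.

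### 3.3 Hard Instances

The proof of Theorem 3 is in Appendix D. For part (b), take a heavy center and about $\alpha^{-2}$ leaves. Each leaf has similarity about $\alpha$ to the center and $\alpha^2$ to the other leaves. A leaf can shelter in the center's bin, which costs accuracy. In any other bin it dominates its own neighborhood, so its own outcome probability must be learned.

For part (a), add a probe with similarity about $\alpha$ to the center and to every leaf. If the leaves shelter with the center, the probe has no calibrated bin to join. Making room for the probe raises the similarity between leaves to about $\alpha^{3/2}$, which leaves room for $\alpha^{-3/2}$ of them.

## 4 MLCE Recalibration

Set $\xi=\epsilon/100$ and $a=\alpha/6$, and let $\tau\le a$ be a resolution chosen later. We describe the method on a finite input space $\Omega$. Whenever it requests the expectation $t$ of a $[0,1]$-valued function, it receives an estimate with
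$$|\hat t-t|\le\xi(t+\tau).\tag{1}$$
Appendix B shows that $\widetilde O(1/\tau)$ samples provide both the finite space and these estimates.

The *eligible* points are $\mathcal E=\{x:\hat\mu(x)\ge2a\}$. A *layout* is a partition of $\Omega$ into classes, each divided into *residents* $S$ and *guests* $G$. It is *valid* if, in every class,
$$\mu_S(x)\ge\tau\quad\text{and}\quad\mu_G(x)\le\xi\mu_S(x)\qquad\text{for all }x\in(S\cup G)\cap\mathcal E.\tag{2}$$
Each class will receive its own bin. In a valid layout, it is therefore enough to calibrate the residents.

**The audit loop.** Start from $p=p_0$, or from $p\equiv1/2$ for Theorem 2. Build a layout from $p$. Look for a resident set $S$ and a point $x\in\Omega$ with
$$|\hat R_S(x)|>5\xi(\hat\mu_S(x)+\tau),$$
where $\hat R_S(x)$ is the difference of the estimates for $Yk(x,X)\mathbf 1_S$ and $p(X)k(x,X)\mathbf 1_S$. If there is such a pair, add $\xi\,\mathrm{sign}(\hat R_S(x))\,k(x,\cdot)\mathbf 1_S$ to $p$, clip to $[0,1]$, and start a new round. Otherwise return the output specified by the layout.

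Layouts are built by peeling. For $h\ge\tau$, the procedure $\mathrm{Peel}(U,h)$ repeatedly deletes from $U$ an eligible point with $\hat\mu_U(x)<2h(x)$. It refreshes the estimates after each deletion, and returns what remains when no such point is left.

**Layout I (for Theorem 1).**

1. Let $U_j$ be the set where $p$ lies in bin $j$, and put $Z_j=\mathrm{Peel}(U_j,\tau)$.
2. Place each deleted point $x$ in the guest set $G_j$ whose index maximizes $\hat\mu_{Z_j}(x)$.
3. Class $j$ has residents $Z_j$ and guests $G_j$. The output is $p$ on $Z_j$, and the midpoint of bin $j$ on $G_j$.

**Layout II (for Theorem 2).** Here guests may displace residents, so we keep a reserve that displaced points can join. Let $M=\lceil4/\epsilon\rceil$, and let $U_j$ be the set where $p$ lies in the $j$-th of $M$ equal subintervals of $[0,1]$.

1. Let $T=\{x:\hat P(\{x\})\ge2\tau\}$. Put $C_j=\mathrm{Peel}(U_j\setminus T,\ell\tau)$, where $\ell=48\ln\big(16M|\Omega|/(\delta\xi^2\tau)\big)$.
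2. Place each point of $C_j$ in the reserve $W_j$ independently with probability $1/2$. Put $H_j=(C_j\setminus W_j)\cup(U_j\cap T)$.
3. Place each point $x$ deleted in step 1 in the guest set $G_j$ whose index maximizes $\hat\mu_{H_j}(x)$.
4. Put $h_j=(2/\xi)(\hat\mu_{G_j}+\tau)$, $Z_j=\mathrm{Peel}(H_j,h_j)$ and $V_j=H_j\setminus Z_j$.
5. Form two classes for each $j$. The first has residents $Z_j$, guests $G_j$ and output $(4j-3)/(4M)$. The second has residents $W_j\cup V_j$, no guests, and output $(4j-1)/(4M)$.

Appendix C proves that Layout I is valid for $\tau\approx\kappa\alpha^2$ and that Layout II is valid for $\tau\approx\alpha^{3/2}$. It also gives a polynomial-time version of Layout I.

## 5 Conclusion

Local calibration can be achieved for every individual with a populated neighborhood, in any dimension and without assumptions on the outcomes. Up to logarithmic factors, it costs $\alpha^{-3/2}$ samples on its own, and $\kappa^{-1}\alpha^{-2}$ samples if accuracy must be preserved.

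Three questions remain open. We have not optimized the dependence on $\epsilon$ and $m$. Our sample-optimal methods enumerate a space of quasi-polynomial size, while our polynomial-time method uses more samples. Finally, for $2\le m<10/\epsilon$ and no accuracy requirement, our results place the exponent only between $3/2$ and $2$.

## A Proofs of Lemmas 1–3

### A.1 Proof of Lemma 1

Replacing $h$ by $\min(h,1)$, we may assume $h\le1$. For $S\subseteq V$ put $\nu(S)=\int_Sh$. Charging each pair of points to its earlier member gives $\|\int_S\Phi\|^2\le2\nu(S)$. We also have $\|\int_S\Phi\|\le P(S)\le\nu(S)/\tau$.

Normalize $f\ge0$ so that $\int_Vhf^2=1$, and put $\nu_t=\nu(\{f>t\})$. Then $\nu_t\le\min(1,t^{-2})$ and $\int_0^\infty2t\nu_t\,dt=1$. Write $f=\int_0^\infty\mathbf 1[f>t]\,dt$. The triangle inequality gives
$$\Big\|\int_Vf\Phi\Big\|\le\sqrt2+\int_1^{1/\tau}\sqrt{2\nu_t}\,dt+\int_{1/\tau}^\infty\frac{dt}{\tau t^2}\le\sqrt2+\sqrt{\ln(1/\tau)}+1,$$
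where the middle integral is bounded by Cauchy–Schwarz. ∎

### A.2 Proof of Lemma 2

For the first claim,
$$bP(A)\le\Big\langle\int_A\Phi,\int_Z\Phi\Big\rangle\le\sqrt{sP(A)}.$$

For any $c\in\mathcal H$, put $\Gamma_c=\int_Ak(c,\cdot)\Phi$ and $I_c=\int_Ak(c,\cdot)^2$. Then $I_c=\langle\Phi(c),\Gamma_c\rangle\le\|\Gamma_c\|\le\sqrt{sI_c}$, so
$$I_c\le s\quad\text{and}\quad\|\Gamma_c\|\le s.\tag{3}$$
With $c=(q+z)/2$, the parallelogram law gives $k(q,x)k(x,z)=\sqrt{k(q,z)}\,k(c,x)^2$. Hence
$$b\mu_A(q)\le\int_{z\in Z}\int_{x\in A}k(q,x)k(x,z)\le s\int_{z\in Z}\sqrt{k(q,z)}\le s\sqrt{\mu_Z(q)}.\qquad∎$$

### A.3 Proof of Lemma 3

Insert $1=\mu_A(v)/\mu_A(v)$ for $v\in V$, and then $1\le\mu_Z(x)/b$ for $x\in A$:
$$b\mu_V(q)\le\int_{z\in Z}\int_{v\in V}\int_{x\in A}\frac{k(q,v)k(v,x)k(x,z)}{\mu_A(v)}.\tag{4}$$

Put $c=(q+z)/2$ and $e=(q-z)/2$. We claim that
$$k(q,v)k(v,x)k(x,z)=\sqrt{k(q,v)k(z,v)}\;k(v-e,x)\;k(c,x).$$
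To check this, translate so that $c=0$, $q=e$ and $z=-e$. The negative logarithm of each side is then $\|v\|^2+\|x\|^2+\|e\|^2+\|v-x-e\|^2$.

The right side of (4) therefore equals $\int_{z\in Z}\langle F_z,\Gamma_c\rangle$, where
$$F_z=\int_{v\in V}\frac{\sqrt{k(q,v)k(z,v)}}{\mu_A(v)}\,\Phi(v-e).$$
The kernel is translation invariant, so the shift by $e$ does not affect $\|F_z\|$. Using first the sparsity of $V$ and then $\mu_Z\le K\mu_A$,
$$\int_{z\in Z}\|F_z\|^2\le K\int_{v\in V}\frac{k(q,v)\mu_Z(v)}{\mu_A(v)}\le K^2\mu_V(q).$$
By (3), Cauchy–Schwarz and $P(Z)\le1$, we get $b\mu_V(q)\le sK\sqrt{\mu_V(q)}$. ∎

## B Finite Features and Reuse of the Sample

### B.1 Reduction to a Finite Space

**Lemma 4.** *Let $\xi\le1/100$ and $\beta\le\alpha/8$, and write $\Pi$ for a fixed polynomial in $1/\xi$ and $\log(1/\beta\delta)$. From $\Pi/\beta$ samples one can construct a map $\pi$ from $\mathcal X$ to a set of at most $e^\Pi$ Euclidean points with the following property. Put $k'(x,x')=\exp(-\|\pi(x)-\pi(x')\|^2)$. With probability at least $1-\delta$, every $q$ with $\mu(q)\ge\alpha$ and every set $S$ satisfy*
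$$\int_S|k(q,\cdot)-k'(q,\cdot)|\le5\xi\int_Sk'(q,\cdot)+8\beta.$$

We use the following result of Narayanan and Nelson (2019, Theorem 3.1 and Lemma 3.2). Let $y_1,\dots,y_n$ be Euclidean points. Let $G$ be a Gaussian projection to $\mathbb R^D$ with entries of variance $1/D$, where $D\ge C\eta^{-2}\log(n/\eta\delta)$. With probability at least $1-\delta$, for every point $y$ there is $u\in\mathbb R^{D+1}$ with
$$\|u-(Gy_i,0)\|^2=(1\pm\eta)\|y-y_i\|^2\quad\text{for all }i.$$
This also holds in $\mathcal H$, since only the span of the $y_i$ and one further direction are involved.

*Proof.* **Step 1 (projection).** Move every $\psi(x)$ by at most $\beta/2$ into a fixed countable set. Since $t\mapsto e^{-t^2}$ is 1-Lipschitz, this changes $k$ by at most $\beta$. A Gaussian projection is almost surely defined on the whole of this countable set.

Put $\lambda=\ln(1/\beta)$ and $\rho(y,y')=\min(\lambda,\|y-y'\|^2)$, with $\rho(\infty,\cdot)=\lambda$. Draw inputs $x_1,\dots,x_n$. Independently draw $G$ with $D=O((\lambda/\xi)^2\log(n\lambda/\xi\beta\delta))$, and put $g(x)=(G\psi(x),0)$. For $u\in\mathbb R^{D+1}\cup\{\infty\}$ define
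$$e_{q,u}(x)=|\rho(\psi(q),\psi(x))-\rho(u,g(x))|.$$
Say that $u$ *fits* $q$ if $e_{q,u}(x_i)\le\xi$ for all $i$. Relative distortion $\xi/(2\lambda)$ of the squared distances is enough for this.

**Step 2 (three events).** Each of the following has probability at least $1-\delta/3$.

(i) Every $q$ is fitted by some finite $u$. This is the cited result.

(ii) The inputs $x$ that are not fitted by $g(x)$ have mass at most $\beta$. Indeed, the chi-square tail bound gives each fixed $x$ failure probability at most $2n\exp(-\Omega(D\xi^2/\lambda^2))\le\beta\delta/3$. Now apply Markov's inequality.

(iii) Whenever $u$ fits $q$, we have $P(e_{q,u}>4\xi)\le\beta$.

To prove (iii), fix $G$. On any $2n$ points of a Hilbert space, the functions $\rho(y,\cdot)$ have a $\xi/2$-cover in the maximum norm whose log-size is polynomial in $\lambda/\xi$ and $\log n$. To see this, apply the cited result to the $2n$ points. Then round $u$ to a fine net of the balls of radius $\sqrt\lambda$ around their images, or to $\infty$ if it lies outside them. Consequently the functions $e_{q,u}$ have a $\xi$-cover on any $2n$ inputs, of a size $\mathcal C$ with $\log\mathcal C$ of the same form.

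Now use a ghost sample of size $n\ge8/\beta$. If (iii) fails, then with probability at least $1/2$ the offending function exceeds $4\xi$ on at least $\beta n/2$ ghost points. Some cover element is then at most $2\xi$ on the sample and exceeds $3\xi$ on those ghost points. Under random swaps of paired sample and ghost points, this has probability at most $2^{-\beta n/2}$ for each cover element. So (iii) fails with probability at most $2\mathcal C\,2^{-\beta n/2}$, which is at most $\delta/3$ for a suitable $n\le\Pi/\beta$.

**Step 3 (rounding).** Let $\pi_0(x)=g(x)$ if this point fits $x$. Otherwise let $\pi_0(x)$ be any finite fitting point. If $\pi_0(x)$ lies within $2\sqrt\lambda$ of some $g(x_i)$, let $\pi(x)$ be its nearest point in a $\beta/2$-net of these $n$ balls. Send all remaining inputs to one very distant point. The range of $\pi$ has the stated size.

Suppose $\mu(q)\ge\alpha$. Then $\pi_0(q)$ lies within $\sqrt\lambda$ of some $g(x_i)$. Otherwise $\infty$ would also fit $q$, and (iii) would give $\mu(q)\le4\beta$. It follows that replacing $\pi_0$ by $\pi$ changes the kernel between $q$ and any $x$ by at most $\beta$.

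By (ii) and (iii), outside a set of mass $2\beta$ we have
$$|\rho(\psi(q),\psi(x))-\rho(\pi_0(q),\pi_0(x))|\le4\xi.$$
The two roundings and the two truncations at $\lambda$ each change a kernel value by at most $\beta$, and $e^{4\xi}-1\le5\xi$. Thus $|k(q,x)-k'(q,x)|\le5\xi k'(q,x)+5\beta$ outside that set. Integrating over $S$ proves the lemma. ∎

### B.2 Adaptive Estimates with Relative Error

**Lemma 5.** *Let $P$ be a distribution on $N$ points. From $\tau^{-1}\mathrm{poly}(1/\xi,\log(NQ/\tau\delta))$ samples one can estimate the expectations of $Q$ adaptively chosen $[0,1]$-valued functions so that, with probability at least $1-\delta$, all estimates satisfy (1).*

*Proof.* A $[0,1]$-valued function is approximated from below, to within $\xi\tau/2$, by an average of $\lceil2/(\xi\tau)\rceil$ indicators. After enlarging $Q$, it therefore suffices to estimate probabilities $P(S)$ to within $\xi P(S)+\xi\tau/2$. Put $\zeta=\xi/10$, and let $\tau_0$ be chosen below.

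**Step 1 (a monitor).** Put $u=\ln(22Q/(\delta_0\tau_0))$ and $r=\zeta/(24u)$. A monitor holds $n=\lceil48u^2/(\zeta\tau_0)\rceil$ samples, with empirical measure $P_n$. Given a set $S_t$ and an interval, it computes $\widetilde P_t=P_n(S_t)+L_t/n$, where $L_t$ is fresh Laplace noise of scale $1/r$. It reports only whether $\widetilde P_t$ is below, inside or above the interval. After any report other than "inside", all later sets must be disjoint from $S_t$.

We claim that, with probability at least $1-\delta_0$,
$$|\widetilde P_t-P(S_t)|\le\zeta P(S_t)+\tau_0\qquad\text{for all }t\le Q.\tag{5}$$

Fix $t$, and regard the interaction before time $t$, together with $S_t$ and $\widetilde P_t$, as the output. Fix the sample, and compare the run on it with the run in which one sample point $z$ is omitted from the counts. Take either run as the reference.

Only queries containing $z$ contribute to the log-likelihood ratio, and each contributes at most $r$. At most one of them has a report other than "inside". An "inside" report of reference probability $1-\omega$ contributes at most $4r\omega$. This is clear if $\omega\ge1/4$. Otherwise the two probabilities of "inside" are at least $1/2$ and differ by at most $2r\omega$.

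The product of $\mathbf 1[\text{inside}]/(1-\omega)$ over the queries containing $z$ is a nonnegative martingale. By the maximal inequality, the sum of $\omega$ over their "inside" reports exceeds $u$ with probability at most $e^{-u}$. Outside this event, the log-likelihood ratio is at most $r(4u+2)\le\zeta/4$. So the means of any $[0,1]$-valued function of the output in the two runs agree up to a factor $e^{\zeta/4}$ and an additive $e^{-u}$.

Let $B$ be an event determined by the output. Apply this comparison to $\mathbf 1_B\mathbf 1[z\in S_t]$ and to $\mathbf 1_BP(S_t)$, and average over the sample. These two functions have the same mean in the run that omits $z$, since that run is independent of $z$. Averaging over the sample index gives
$$\mathbb E\big[\mathbf 1_B\,(P_n(S_t)-(1+\zeta)P(S_t))\big]\le3e^{-u},\qquad \mathbb E\big[\mathbf 1_B\,((1-\zeta)P(S_t)-P_n(S_t))\big]\le3e^{-u}.$$

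Take $B$ to be the event that (5) fails at time $t$ in the corresponding direction. Except with probability $e^{-u}$, we have $|L_t|/n\le\tau_0/2$, and the integrand is then at least $\tau_0/2$ on $B$. The integrand is always at least $-2$. Hence $\Pr(B)\le11e^{-u}/\tau_0$, and a union bound proves (5).

**Step 2 (levels).** Put $\lambda=\ln(eN/\tau_0)$ and $J=\lceil2\lambda^2/\zeta^2\rceil$. Give each level $i=0,\dots,J-1$ a monitor with an independent sample and $\delta_0=\delta/J$. Every point $z$ starts at level $0$ with weight $w(z)=1$.

To answer a query $S$, visit the levels in increasing order. At level $i$, let $F$ be the part of $S$ currently at that level. Submit $F$ with the interval $w(F)\pm(4\zeta w(F)+2\tau_0)$.

- On "above", replace $w(z)$ by $(1+\zeta)w(z)$ for $z\in F$.
- On "below", replace $w(z)$ by $(1-\zeta)w(z)+\zeta\tau_0/N$ for $z\in F$.

In both cases, promote $F$ to level $i+1$. After the pass, return the total weight of the points of $S$ below level $J$. Points never return to a level, so the disjointness rule holds for every monitor. From now on assume (5) for all of them.

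Write $w=w(F)$ and $P=P(F)$. From (5), the three reports imply respectively
$$\text{inside: } |w-P|\le10\zeta P+6\tau_0,\qquad\text{above: } P\ge(1+2\zeta)w,\qquad\text{below: } P\le(1-3\zeta)w-\tau_0.$$
In particular, all weights stay in $[\tau_0/N,1]$.

**Step 3 (little mass reaches the last level).** Define $\varphi(z)=w(z)+P(z)\ln(e/w(z))$, so that $P(z)\le\varphi(z)\le\lambda(w(z)+P(z))$. On "above", the sum of $\varphi$ over $F$ changes by
$$\zeta w-P\ln(1+\zeta)\le-\zeta^2P.$$
On "below", it changes by at most
$$-\zeta w+\zeta\tau_0+\frac{\zeta}{1-\zeta}P\le-2\zeta^2w.$$
In both cases it falls by at least $\zeta^2(w+P)/2$, and hence by at least a fraction $\zeta^2/(2\lambda)$ of its value.

Let $\Psi_i$ be the sum of $\varphi$ over all points that ever reach level $i$, evaluated on arrival. The sets promoted from one level are disjoint, so $\Psi_{i+1}\le(1-\zeta^2/(2\lambda))\Psi_i$. Since $\Psi_0=N+1$, the mass at level $J$ is at most $\Psi_J\le\tau_0$.

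After a pass, each part of $S$ below level $J$ is empty or has just received "inside". The error is therefore at most $\xi P(S)+7J\tau_0$. Choose $\tau_0=\tau/\mathrm{poly}(1/\xi,\log(N/\tau))$ so that $7J\tau_0\le\xi\tau/2$. ∎

## C Proofs of Theorems 1 and 2

### C.1 Proofs of Theorems 1(a) and 2

In Steps 1–4 we work on $\Omega$ and assume that all estimates satisfy (1). Put $\Lambda=3(3+\sqrt{\ln(1/\tau)})^2$.

**Step 1 (consequences of accurate estimates).** For $h\ge\tau$, (1) shows that $\hat t\ge2h$ implies $t\ge h$, and that $\hat t<2h$ implies $t<3h$. This has three consequences.

- We have $\{\mu\ge3a\}\subseteq\mathcal E\subseteq\{\mu\ge a\}$.
- If the largest of several values is at least $3\tau$, the one with the largest estimate is at least a third of it.
- If $Z=\mathrm{Peel}(U,h)$, then $\mu_Z\ge h$ on $Z\cap\mathcal E$. Each deleted point $x$ had local mass below $3h(x)$ in the current set when it was deleted. By Lemma 1, the deleted set is $\Lambda h$-sparse.

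If $A\subseteq\mathcal E$ is $s$-sparse, Lemma 2 with $Z=\Omega$ and $b=a$ gives
$$P(A)\le s/a^2,\qquad \mu_A(x)\le sa^{-3/2}\mu(x)\quad\text{for }x\in\mathcal E.\tag{6}$$

**Step 2 (the audit loop).** The estimate $\hat R_S(x)$ has error at most $2\xi(\mu_S(x)+\tau)$. When an update occurs, $R_S(x)$ therefore has the sign of its estimate, and $|R_S(x)|\ge2\xi(\mu_S(x)+\tau)$. Clipping does not increase the Brier score, and $k^2\le k$. So the Brier score changes by at most
$$-2\xi|R_S(x)|+\xi^2\mu_S(x)\le-\xi^2\tau.$$
There are at most $1/(\xi^2\tau)$ updates. At termination, every resident set $S$ and every $x$ satisfy
$$|R_S(x)|\le8\xi(\mu_S(x)+\tau).\tag{7}$$

In both layouts, different classes are output in different bins. For Layout II this holds because $m\ge10/\epsilon\ge2M$. The output differs from $p$ by at most $\epsilon/4$ on residents. If the final layout is valid, (2) and (7) show that the LCE of the output at each eligible point is at most
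$$16\xi+\xi+\epsilon/4\le\epsilon/2.$$
Moreover, its denominator is at least $\tau$.

**Step 3 (Layout I is valid).** Choose $\tau$ so that
$$\Lambda^2\tau\le\frac{\kappa\xi^2a^2}{36m^4}.\tag{8}$$
The set $A$ of all guests is $s$-sparse with $s=m\Lambda\tau\le\kappa a^2/36$. By (6), we have $P(A)\le\kappa/2$, and $\mu_A\le\mu/2$ on $\mathcal E$.

Thus every guest has $\max_j\mu_{Z_j}(x)\ge a/(2m)$, and so $\mu_{Z_j}\ge a/(6m)$ on $G_j$. It follows that $\mu_{Z_j}(x)\ge\tau$ at every eligible point $x$ of class $j$. At such a point, Lemma 2 gives
$$\mu_{G_j}(x)\le\frac{6ms}{a}\sqrt{\mu_{Z_j}(x)}\le\frac{6m^2\Lambda\sqrt\tau}{a}\,\mu_{Z_j}(x)\le\xi\mu_{Z_j}(x).$$
This proves (2). The output differs from $p$ only on $A$, so its Brier score exceeds that of the starting function by at most $\kappa/2$.

**Step 4 (Layout II is valid).** The set $A$ of all guests is $s$-sparse with $s=M\Lambda\ell\tau$. Put $K=6\Lambda/\xi$, and choose $\tau$ so that
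$$\theta:=\frac{48MKs}{a^{3/2}}\le\frac{\xi}{96M}.\tag{9}$$
By (6), $\mu_A\le\theta\mu$ on $\mathcal E$. We also have $M\ell\tau\le\theta a$.

*The reserve.* Points of $T$ have mass at least $\tau$, and all other points have mass below $3\tau$. If $\mu_{C_j}(x)\ge\ell\tau$, the Chernoff bound shows that
$$\min\big(\mu_{W_j}(x),\,\mu_{C_j\setminus W_j}(x)\big)\ge\mu_{C_j}(x)/4\tag{10}$$
except with probability $2e^{-\ell/48}$. By the choice of $\ell$, with probability at least $1-\delta/4$ this holds for all such $x$ and $j$ in all rounds.

An eligible point of $W_j\cup V_j$ lies in $T$ or in $C_j$. In the first case its own mass is at least $\tau$. In the second case $\mu_{W_j}(x)\ge\ell\tau/4\ge\tau$. So the classes $W_j\cup V_j$ satisfy (2).

*The remaining residents.* By (1),
$$(\mu_{G_j}+\tau)/\xi\le h_j\le3(\mu_{G_j}+\tau)/\xi.\tag{11}$$
Since $\mu_{Z_j}\ge h_j$ on $Z_j\cap\mathcal E$, these points satisfy (2).

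*The guests.* For $x\in\mathcal E$, (10) gives
$$\sum_j\mu_{H_j}(x)\ge\frac{\mu(x)-\mu_A(x)-M\ell\tau}{4}\ge\frac{\mu(x)}8.$$
Hence $\mu_{H_j}\ge\mu/(24M)$ on $G_j$. We claim that, throughout the peeling of $H_j$, the current set $Z$ satisfies
$$\mu_Z\ge\mu/(48M)\quad\text{on }G_j.\tag{12}$$

This holds at the start. Suppose it holds for the current $Z$, and let $V$ consist of the points deleted so far together with the next one. The set $V$ is $\Lambda h_j$-sparse. Since the current set only shrinks, $\mu_Z\le3h_j\le\Lambda h_j$ on $V$. By (11), $\Lambda h_j\le K\max(\mu_{G_j},\tau)$.

Split $V$ into $V'$, where $\mu_{G_j}\ge\tau$, and the remainder $V''$. By the induction hypothesis, Lemma 3 applies to $G_j$, $Z$ and $V'$ with $b=a/(48M)$. It gives $\mu_{V'}\le\theta^2a$ everywhere. The set $V''\subseteq\mathcal E$ is $K\tau$-sparse, so (6) gives $\mu_{V''}\le\theta\mu$ on $\mathcal E$. Therefore
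$$\mu_V\le2\theta\mu\le\mu/(48M)\quad\text{on }G_j.$$
Subtracting this from $\mu_{H_j}\ge\mu/(24M)$ shows that (12) survives the next deletion.

At the end, every $x\in G_j$ has $\mu_{Z_j}(x)\ge\mu(x)/(48M)\ge\tau$ and $\mu_{G_j}(x)\le\theta\mu(x)\le\xi\mu_{Z_j}(x)$. This proves (2).

**Step 5 (the original space).** Apply Lemma 4 with $\beta=\xi\tau/8$ and failure probability $\delta/4$. For Theorem 2, let $\Omega$ be the range of $\pi$. For Theorem 1, let a point of $\Omega$ also record $p_0$, rounded to within $\kappa/4$. This rounding costs at most $\kappa/2$ in Brier score. Give $\Omega$ the kernel $k'$, which satisfies Assumption A, and the law induced by $P$.

Run the method on $\Omega$, aborting if it exceeds the number of updates allowed by Step 2. It makes polynomially many queries in $|\Omega|$, $1/\tau$, $1/\xi$ and the number of classes. Since $\log|\Omega|=\widetilde O(1)$, Lemma 5 answers them from $\widetilde O(1/\tau)$ fresh samples, with failure probability $\delta/4$. Pull the output back to $\mathcal X$.

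Let $\mu(q)\ge\alpha$. By Lemma 4, the $k'$-mass around $q$ is at least $\alpha/2=3a$, so its image is eligible. Its LCE for $k'$ is at most $\epsilon/2$, with a denominator $\mu'\ge\tau$. Replacing $k'$ by $k$ changes the numerator and the denominator by at most $5\xi\mu'+\xi\tau\le6\xi\mu'$. The LCE of the output at $q$ is therefore at most
$$\frac{\epsilon/2+6\xi}{1-6\xi}\le\epsilon.$$

Finally, $\Lambda$ and $\ell$ depend only polylogarithmically on $1/\tau$. So (8) can be met with $1/\tau=\widetilde O(\kappa^{-1}\alpha^{-2})$, and (9) with $1/\tau=\widetilde O(\alpha^{-3/2})$. ∎

### C.2 Proof of Theorem 1(b)

We run Layout I directly on $\mathcal X$, with fresh samples for each operation. Set $\Lambda=33/a^2$, and let $\tau$ give equality in (8).

By McDiarmid's inequality, the mean of $n$ i.i.d. Hilbert space vectors of norm at most one is within $(1+\sqrt{2\ln(1/\delta')})/\sqrt n$ of its expectation, with probability at least $1-\delta'$. Applied to $\Phi(X)\mathbf 1_S(X)$ for a fixed set $S$, this estimates $\mu_S(x)$ to within $\xi\tau$ for all $x$ at once, from polynomially many samples. Such estimates define $\mathcal E$ and assign the guests. It remains to implement peeling and auditing.

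**Step 1 (peeling).** Fix $U=U_j$. Draw a sample with empirical measure $P_n$, and denote empirical masses by $\mu^n$. With high probability, $\mu^n\ge a/2$ on $\mathcal E$. Among the sample points in $U$, repeatedly delete an eligible point whose empirical local mass in the remaining set is below $4\tau$. Let $C$ be the surviving set and $A'$ the deleted set. Charging each pair to the member deleted first,
$$\frac a2P_n(A')\le\Big\|\int_{A'}\Phi\,dP_n\Big\|\le\sqrt{8\tau P_n(A')},$$
so $P_n(A')\le32\tau/a^2$.

Draw $r=\lceil4/\tau^2\rceil$ sample indices $i$ at random, and let $g$ be the average of the corresponding functions $k(X_i,\cdot)\mathbf 1_C(X_i)$. Its mean squared distance from $\mu^n_C$ in the kernel norm is at most $1/r$. The distance is computable, so a logarithmic number of trials finds, with high probability, a $g$ with $|g-\mu^n_C|\le\tau$ everywhere. Define
$$Z=\{x\in U:\ x\notin\mathcal E\ \text{ or }\ g(x)\ge3\tau\}.$$
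Then $C\subseteq Z$ and $U\setminus Z\subseteq\mathcal E$.

The set $Z$ is determined by a list of at most $r$ sample points. For each of the at most $(n+1)^r$ index lists, the unlisted points are independent of the set it defines. A union bound shows that $n=\widetilde O(\tau^{-4})$ suffices for
$$\sup_x|\mu_Z(x)-\mu^n_Z(x)|\le\tau,\qquad P(U\setminus Z)\le P_n(U\setminus Z)+\tau.$$
On $Z\cap\mathcal E$ we obtain $\mu_Z\ge\mu_C^n-\tau\ge g-2\tau\ge\tau$. Also $P(U\setminus Z)\le\Lambda\tau$, so $U\setminus Z$ is $\Lambda\tau$-sparse. These are the only properties of peeling used in Step 3 of Appendix C.1, so the layout is valid and the guests have mass at most $\kappa/2$.

**Step 2 (auditing).** Estimate $v_j=\mathbb E[(Y-p(X))\Phi(X)\mathbf 1_{Z_j}(X)]$ by an empirical mean $\hat v_j$, to within $\xi\tau/4$. If $\|\hat v_j\|>\xi\tau$ for some $j$, add $\langle\hat v_j,\Phi(\cdot)\rangle\mathbf 1_{Z_j}$ to $p$, clip, and start a new round. The Brier score changes by at most
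$$-2\langle\hat v_j,v_j\rangle+\|\hat v_j\|^2\le-(\xi\tau)^2/2.$$
Otherwise $|R_{Z_j}(x)|\le\|v_j\|\le2\xi\tau$ for all $j$ and $x$, which implies (7), and we stop.

There are at most $2/(\xi\tau)^2$ updates, and we divide $\delta$ among the polynomially many random operations. Each round stores polynomially many kernel centers, and a prediction is computed by replaying the rounds. The LCE and Brier guarantees follow as in Steps 2 and 3 of Appendix C.1. ∎

## D Proof of Theorem 3

Let $L=\lfloor\ln(1/\alpha)\rfloor-6$. Put $t=3/2$ for part (a) and $t=2$ for part (b), and let $N=\lfloor e^{tL-3}/200\rfloor=\Theta(\alpha^{-t})$. All $o(1)$ terms refer to $\alpha\to0$.

**Step 1 (the instances).** On binary vectors, let $\rho$ be the Hamming distance divided by $40L^2$. After rescaling the coordinates, either kernel equals $e^{-\rho}$. The center $z$ is the zero vector. We draw leaves $x_1,\dots,x_N$ with independent coordinates.

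- For (a), use $40L^3$ coordinates that are Bernoulli$(1/2)$ and $20L^4$ that are Bernoulli$(1/L)$. The probe $q$ is $1$ on the first block and $0$ on the second, so $\rho(q,z)=L$.
- For (b), use $40L^4$ coordinates that are Bernoulli$(1/L)$. There is no probe.

The expected distance from a leaf to $z$, or to $q$, is $L$. The expected distance between two leaves is at least $tL-2$. By Bernstein's inequality, each distance deviates from its mean by more than $1$ with probability at most $2e^{-8L}$. We can therefore fix leaves such that
$$|\rho(z,x_i)-L|\le1,\qquad|\rho(q,x_i)-L|\le1,\qquad\rho(x_i,x_{i'})\ge tL-3\quad(i\ne i').$$

Give $z$ mass $1-w\ge1/100$ and outcome $Y=0$. Divide the mass $w$ equally among the other points, and call each share $\sigma$. Every point has $\mu\ge e^{-L-1}/100\ge\alpha$.

At each point $x\ne z$, choose $\eta(x)=\mathbb E[Y\mid X=x]$ independently and uniformly from $\{3/4,7/8\}$. Suppose the learner has $n\le1/(100\sigma)$ samples. We show that its success probability, averaged over $\eta$, is below $2/3$.

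**Step 2 (what a small MLCE implies).** Suppose the output $p$ has LCE at most $1/100$ on the support. Suppose also that the other members of the bin of $x$ have total kernel weight at most $\vartheta P(\{x\})$ at $x$. Then
$$|p(x)-\eta(x)|\le(1+\vartheta)/100+\vartheta.\tag{13}$$
At $z$ we have $\vartheta=o(1)$, so $p(z)\le1/60$. Since $m\ge2$, every point in the bin of $z$ has $p\le1/2$. Each such point other than $z$ is therefore underpredicted by at least $1/4$.

Call a leaf *exposed* if it is not in the bin of $z$. By the choice of $N$, an exposed leaf has $\vartheta\le1/200+o(1)$. So (13) gives $|p(x_i)-\eta(x_i)|<1/16$. Thus $p$ identifies $\eta$ correctly at every exposed leaf.

**Step 3 (few leaves can be exposed).** Let $c=\lfloor\frac14\log_2N\rfloor$. The probability that some leaf is sampled at least $c$ times is at most $N(n\sigma)^c/c!=o(1)$. Suppose this does not happen, and condition on the sample and the learner's randomness.

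The function $p$ is now fixed, and the values $\eta(x_i)$ are independent. Each observation changes the posterior odds of one value by a factor of at most $2$. So both possible values have posterior probability at least $N^{-1/4}/2$. If at least $\sqrt N$ leaves are exposed, all of them are identified correctly with probability at most
$$(1-N^{-1/4}/2)^{\sqrt N}=o(1).$$
It remains to consider successful outputs with fewer than $\sqrt N$ exposed leaves.

**Step 4 (part (a)).** Take $w=1/2$. Suppose $q$ is in the bin of $z$. The members of this bin other than $z$ have total kernel weight
$$W\ge(1/2-o(1))e^{-L-1}\ge e^{-L}/6$$
at $q$, while $z$ has weight $e^{-L}/2\le3W$. By Step 2,
$$\mathrm{LCE}(q;p)\ge\frac{W/4-3W/60}{4W}=\frac1{20}>\epsilon,$$
which is a contradiction.

So $q$ shares its bin only with exposed leaves. Then $\vartheta\le\sqrt Ne^{-L+1}=o(1)$, and by (13) the output identifies $\eta(q)$. But $q$ is sampled with probability at most $1/100$, so this happens with probability at most $0.51$. The success probability is at most $0.51+o(1)$. Since $1/(100\sigma)=(N+1)/50=\Omega(\alpha^{-3/2})$, part (a) follows.

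**Step 5 (part (b)).** Take $w=40\kappa\le1/2$. Let $p_0(z)=0$, and let $p_0=13/16$ on the leaves. Then $\mathrm{Br}(p_0)-\mathrm{Br}(\eta)=w/256$.

At least half of the leaves are in the bin of $z$, where $p$ errs by at least $1/4$. So $\mathrm{Br}(p)-\mathrm{Br}(\eta)\ge w/32$, and
$$\mathrm{Br}(p)-\mathrm{Br}(p_0)\ge7w/256>\kappa.$$
No such output is successful, so the success probability is $o(1)$. Since $1/(100\sigma)=N/(4000\kappa)=\Omega(\kappa^{-1}\alpha^{-2})$, part (b) follows. ∎
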